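\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}

\title{Exact worst-case asymptotic convergence factors of block preconditioned MINRES and GMRES for weak Galerkin poroelasticity with Dirichlet conditions}
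\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
The regularized three-field system of Huang and Wang is studied for linear poroelasticity on a Lipschitz polytope in $\mathbb{R}^d$, with Dirichlet boundary conditions and constant shear modulus.
Their approximate Schur complement is modified at no extra cost in linear solves.
With exact block solves, and in the norm induced by the block diagonal preconditioner, MINRES and GMRES then obey explicit residual bounds that depend on the domain alone.
The bounds hold on every conforming simplicial mesh, for weak Galerkin elements of every degree, and for spatially varying dilation modulus, Biot--Willis coefficient, storage and permeability.
The worst-case asymptotic convergence factor over this class is determined exactly for both methods.
For GMRES it is $(\sqrt d-\sqrt{\sigma_*})/(\sqrt d+\sqrt{\sigma_*})$, where $\sigma_*$ is the bottom of the essential Cosserat spectrum.
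On a polygon it therefore depends only on the corner angles, and it equals $0.5368\ldots$ on every rectangle, however long.
On simply connected polygons, the same GMRES factor is already the worst case for constant coefficients, lowest-order elements and quasi-uniform meshes.

\vspace{5pt}
\noindent\textbf{Keywords:}
Poroelasticity, Weak Galerkin, Block preconditioning, Convergence factor, Cosserat spectrum.

\vspace{5pt}
\noindent\textbf{Mathematics Subject Classification (2020):}
65N30, 65F08, 65F10, 74F10

\section{Introduction}

We consider the rate at which block preconditioned Krylov methods solve the discrete Biot equations.
Let $\Omega\subset\mathbb{R}^d$ $(d\ge2)$ be a bounded, connected Lipschitz polytope.
The displacement $\V u$ and the fluid pressure $p$ satisfy
\begin{equation}\label{biot}
\begin{cases}
-\nabla\cdot\big(2\mu\varepsilon(\V u)+\lambda(\nabla\cdot\V u)\V I\big)+\nabla(\alpha p)=\V f,\\
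\partial_t(\alpha\nabla\cdot\V u+c_0p)-\nabla\cdot(\kappa\nabla p)=s
\end{cases}
\end{equation}
in $\Omega$, with given initial values and with $\V u=\V 0$ and $p=0$ on $\partial\Omega$.
Here $\varepsilon(\V u)$ is the symmetric gradient.
We call the coefficients \emph{admissible} if $\mu>0$ is constant and $\lambda,\alpha,c_0,\kappa$ are bounded and measurable, with $\operatorname{ess\,inf}(\lambda+\mu)>0$, $c_0\ge0$, and $\kappa$ symmetric and uniformly positive definite.

The discrete system becomes nearly singular when $\lambda/\mu$ is large, and again when both storage and permeability are small.
Preconditioners that are robust in these limits have been developed by several authors.
Lee, Mardal and Winther \cite{LMW} used the total pressure, and gave its mean value a separate weight for clamped boundaries.
Boon et al.\ \cite{Boon} kept the coupling of the two pressures in the preconditioner, and Hong et al.\ \cite{Hong} gave a framework for constructing such norms.
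Recent contributions include those of Causemann and Kuchta \cite{CK} and Wei and Zhao \cite{WZ}.
These analyses bound the convergence factor in terms of stability constants, such as the discrete inf-sup constant.
They do not determine it.

For the weak Galerkin (WG) method, Huang and Wang \cite{HW} added a rank-one term that leaves the solution unchanged; see also \cite{HW1,HW2}.
Their main results \cite[Theorems 4.1 and 4.2]{HW} are residual bounds for MINRES and GMRES.
These assume lowest-order elements, constant coefficients, $c_0>0$ and quasi-uniform meshes, and they contain remainder terms.
The factors in the bounds tend to one when storage and permeability vanish, and also when the inf-sup constant $\beta$ tends to zero, as it does on elongated domains.
Higher-order elements and variable coefficients are left open in \cite{HW}.

The objective of this work is to remove these restrictions, apart from the constancy of $\mu$, and to find the true convergence factor.
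We keep the system matrix and the form of the preconditioners of \cite{HW}, and change only the approximate Schur complement.
Throughout, the diagonal blocks are solved exactly and residuals are measured in the norm of the block diagonal preconditioner.
Put
\begin{equation}\label{thetaG}
\theta_G(s)=\frac{\sqrt d-\sqrt s}{\sqrt d+\sqrt s}.
\end{equation}
For GMRES the results are as follows.
\begin{enumerate}
\item For every conforming simplicial mesh, every degree, all admissible coefficients and every regularization parameter, $\|\V r_k\|\le 2d\,\theta_G(\beta^2)^{k-1}\|\V r_0\|$.
Here $\beta$ is the inf-sup constant of $\Omega$ itself.
No shape regularity is needed (Theorem~\ref{thm:gmres}).
\item The supremum $\Phi_k^G$ of $\|\V r_k\|/\|\V r_0\|$ over all these problems and all initial guesses satisfies
\[
\lim_{k\to\infty}(\Phi_k^G)^{1/k}=\theta_G(\sigma_*),
\]
where $\sigma_*\ge\beta^2$ is the bottom of the essential Cosserat spectrum (Theorem~\ref{thm:exact}).
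For a polygon with angles $\omega_c$, we have $\sigma_*=\min_c\big(\frac12-\frac{|\sin\omega_c|}{2\omega_c}\big)$.
\item On a simply connected polygon, the limit is the same if the supremum is restricted to constant coefficients, lowest-order elements and one quasi-uniform family of meshes.
The lower bound in this setting also holds for the preconditioner of \cite{HW}, in its own norm (Theorem~\ref{thm:const}).
\end{enumerate}
The analogues of the first two results are proved for MINRES.
The lower bound in the second result uses variable $\lambda$, with values anywhere in $(-\mu,\infty)$.
We do not settle the constant-coefficient case for MINRES or for $d\ge3$.

Several ingredients are known.
The approximate Schur complement follows \cite{LMW,Boon,Hong}, and its mean value term is handled by the Woodbury formula as in \cite{CK}.
The comparison in Lemma~\ref{lem:compare}(b) is the WG form of Gallistl's Rayleigh--Ritz principle \cite{Gallistl}.
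It is also the reason why Crouzeix--Raviart elements are stable on anisotropic meshes \cite{ANS}.
The treatment of outlying eigenvalues is classical \cite{AL}, and the formula for $\sigma_*$ is due to Costabel, Crouzeix, Dauge and Lafranche \cite{CCDL}.
The influence of geometry on Krylov methods has recently been studied through Laplace eigenvalues in \cite{FKLR}, and it has been reduced for the Stokes problem by auxiliary solves in \cite{XXG}.
To our knowledge, the bounds for \eqref{biot} without mesh or degree restrictions and the exact factors are new.
The matching lower bounds come from showing that discrete spectra can fill the whole interval $[\sigma_*,d]$, although the Cosserat spectrum lies in $[0,1]$.

Section~\ref{sec:wg} presents the discretization, and Section~\ref{sec:reg} the regularized system and its Schur complement.
The residual bounds are derived in Section~\ref{sec:conv} and shown to be asymptotically sharp in Section~\ref{sec:sharp}.
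Section~\ref{sec:concl} concludes.

\section{Weak Galerkin discretization}\label{sec:wg}

In this section we describe the scheme and compare it with the continuous Cosserat operator.

Let $\mathcal T_h$ be any conforming simplicial mesh of $\Omega$, and let $\ell\ge0$.
Denote by $\cP_\ell$ the discontinuous piecewise polynomials of degree at most $\ell$, and by $Q_h$ the $L^2$ projection onto $\cP_\ell$.
The space $W_h^0$ consists of the pairs $p=\{p^\circ,p^\partial\}$ with $p^\circ\in\cP_\ell$, $p^\partial|_e\in P_\ell(e)$ on each facet $e$, and $p^\partial=0$ on $\partial\Omega$.
Let $\V V_h^0=(W_h^0)^d$ and $RT_\ell(K)=P_\ell(K)^d+\V xP_\ell(K)$.
Following \cite{WY}, define $\nabla_wp|_K\in RT_\ell(K)$ and $\nabla_w\cdot\V v|_K\in P_\ell(K)$ by
\begin{align}
(\nabla_wp,\tau)_K&=(p^\partial,\tau\cdot\V n)_{\partial K}-(p^\circ,\nabla\cdot\tau)_K,&&\forall\tau\in RT_\ell(K),\label{wgrad}\\
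(\nabla_w\cdot\V v,q)_K&=(\V v^\partial,q\V n)_{\partial K}-(\V v^\circ,\nabla q)_K,&&\forall q\in P_\ell(K).\label{wdiv}
\end{align}
The weak gradient of a vector is taken row by row.
An implicit Euler step seeks $(\V u,p)\in\V V_h^0\times W_h^0$ such that, for all $(\V v,q)\in\V V_h^0\times W_h^0$,
\begin{equation}\label{scheme}
\begin{cases}
\mu(\nabla_w\V u,\nabla_w\V v)+((\lambda+\mu)\nabla_w\cdot\V u,\nabla_w\cdot\V v)-(\alpha p^\circ,\nabla_w\cdot\V v)=\V v^T\V b_1,\\
-(\alpha\nabla_w\cdot\V u,q^\circ)-(c_0p^\circ,q^\circ)-\Delta t(\kappa\nabla_wp,\nabla_wq)=q^T\V b_2.
\end{cases}
\end{equation}
The vectors $\V b_1$ and $\V b_2$ collect the data, and functions are identified with their coefficient vectors.
For $\ell=0$ and constant coefficients this is the scheme of \cite{HW}.
We study only its algebraic solution, not its discretization error.

Let $M$ be the mass matrix of $\cP_\ell$, and $M_\omega$ the mass matrix with weight $\omega$.
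Define $A_1$, $B$, $D$ and $G$ by
\begin{gather*}
\V v^TA_1\V u=(\nabla_w\V u,\nabla_w\V v),\qquad y^TB\V v=(y,\nabla_w\cdot\V v)\quad(y\in\cP_\ell),\\
q^TDp=(c_0p^\circ,q^\circ)+\Delta t(\kappa\nabla_wp,\nabla_wq),\qquad G=BA_1^{-1}B^T.
\end{gather*}
The operator $\cL_h=M^{-1}G$ is self-adjoint on $\cP_\ell$ in the $L^2$ inner product.

Its continuous counterpart is the Cosserat operator $\cL$ on $L^2(\Omega)$.
It is defined by $\cL q=\nabla\cdot\V v_q$, where $\V v_q\in H_0^1(\Omega)^d$ satisfies $(\nabla\V v_q,\nabla\V v)=(q,\nabla\cdot\V v)$ for all $\V v\in H_0^1(\Omega)^d$.
This operator is self-adjoint, has spectrum in $[0,1]$, and annihilates constants.
Write $\bar q$ for the mean of $q$, and $L_0^2$ for the functions of mean zero.
The max-min values of $\cL$ are
\[
\sigma_j=\sup_U\ \inf_{0\ne q\in U}\frac{(\cL q,q)}{\|q\|^2},\qquad j\ge1,
\]
where $U$ runs over the closed subspaces of $L_0^2$ of codimension at most $j-1$.
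By the max-min principle,
\[
0<\beta^2=\sigma_1\le\sigma_2\le\cdots,\qquad \lim_{j\to\infty}\sigma_j=\sigma_*:=\min\spec_{\rm ess}(\cL)\le1 .
\]

\begin{pro}[{\cite[Theorem 3.3]{CCDL}}]\label{pro:ccdl}
If $\Omega$ is a polygon with corner angles $\omega_c$, then
\[
\spec_{\rm ess}(\cL)=[\sigma_*,1-\sigma_*]\cup\{1\},\qquad
\sigma_*=\min_c\Big(\frac12-\frac{|\sin\omega_c|}{2\omega_c}\Big).
\]
\end{pro}

Let $Z$ be the space of matrix fields in $L^2(\Omega)^{d\times d}$ whose rows are divergence free.
Let $Z_h\subset Z$ consist of those whose rows lie in $RT_\ell(K)$ on each element.
Denote the $L^2$ projections onto $Z$ and $Z_h$ by $\Pi$ and $\Pi_h$.

\begin{lem}\label{lem:compare}
\begin{enumerate}
\item[(a)] $A_1$ and $D$ are symmetric positive definite (SPD).
\item[(b)] For every $q\in\cP_\ell$,
\begin{equation}\label{compare}
(\cL q,q)\le q^TGq=\dist(q\V I,Z_h)^2\le d\,\|q-\bar q\|^2 .
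\end{equation}
\item[(c)] For $\ell=0$ and a shape-regular sequence of meshes with $h\to0$, we have $\cL_hQ_hq\to\cL q$ for every $q\in L^2(\Omega)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\nabla_wp=0$, integration by parts in \eqref{wgrad} gives
\[
(\nabla p^\circ,\tau)_K+(p^\partial-p^\circ,\tau\cdot\V n)_{\partial K}=0,\qquad\forall\tau\in RT_\ell(K).
\]
The moments of $\tau$ against $P_{\ell-1}(K)^d$ and those of $\tau\cdot\V n$ against $P_\ell(e)$ can be prescribed freely.
Hence $p^\circ$ is constant on $K$ and equals $p^\partial$ on $\partial K$.
The boundary condition then gives $p=0$.

(b) On each element, $\nabla\cdot RT_\ell(K)\subset P_\ell(K)$ and the normal traces lie in $P_\ell(e)$.
By \eqref{wgrad}, a matrix field with piecewise $RT_\ell$ rows is therefore orthogonal to $\nabla_w\V V_h^0$ exactly when its elementwise divergence and its normal jumps vanish.
That is, it belongs to $Z_h$.
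The field $q\V I$ has piecewise $RT_\ell$ rows, and $(q,\nabla_w\cdot\V v)=(q\V I,\nabla_w\V v)$ by \eqref{wgrad} and \eqref{wdiv}.
Thus
\[
q^TGq=\sup_{\V v\ne0}\frac{(q\V I,\nabla_w\V v)^2}{\|\nabla_w\V v\|^2}=\dist(q\V I,Z_h)^2 .
\]
Likewise, $Z$ is the orthogonal complement of $\nabla H_0^1(\Omega)^d$, so $(\cL q,q)=\dist(q\V I,Z)^2$.
Both inequalities now follow from $\bar q\V I\in Z_h\subset Z$.

(c) Polarizing the two distance formulas gives
\begin{equation}\label{dual}
\cL_hq=Q_h\tr\big(q\V I-\Pi_h(q\V I)\big),\qquad \cL q=\tr\big(q\V I-\Pi(q\V I)\big).
\end{equation}
On shape-regular meshes, the Raviart--Thomas spaces approximate every field in $H(\mathrm{div})$ and satisfy a uniform inf-sup condition.
It follows that $\dist(\tau,Z_h)\to0$ for all $\tau\in Z$; see \cite[Chapters 5 and 7]{BBF}.
Hence $\Pi_h\to\Pi$ strongly.
Since also $Q_hq\to q$, the claim follows from \eqref{dual}.
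\end{proof}

\section{The regularized system and its Schur complement}\label{sec:reg}

In this section we write \eqref{scheme} in regularized three-field form and choose the approximate Schur complement.
Set
\[
\epsilon=\frac{\mu}{\lambda+\mu},\qquad R=MM_{1/\epsilon}^{-1}M,\qquad Jp=\mu^{-1}M^{-1}M_\alpha\,p^\circ .
\]
The matrix $R$ is SPD and has one diagonal block per element.
If $\epsilon$ is elementwise constant, then $R=M_\epsilon$.
With the scaled total pressure $y=Jp-R^{-1}B\V u$, the scheme becomes
\[
A_1\V u-B^Ty=\frac{\V b_1}{\mu},\qquad
-\frac{1}{\mu}Dp-J^TR(Jp-y)=\frac{\V b_2}{\mu},\qquad
-B\V u+R(Jp-y)=0 .
\]
Let $\V 1$ represent the constant function $1$.
By \eqref{compare}, $B^T\V 1=0$.
The third equation therefore implies $\V w^T(Jp-y)=0$, where $\V w$ is the unit vector parallel to $R\V 1$.
As in \cite{HW}, we may then replace $R$ by $R_\rho=R+\rho\V w\V w^T$, for any $\rho\ge0$.
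With $x=(p,y)$, the resulting coefficient matrix is
\begin{equation}\label{system}
\cA=\begin{bmatrix}A_1&-\cB^T\\-\cB&-C\end{bmatrix},\qquad
\cB=\begin{bmatrix}0\\B\end{bmatrix},\qquad
C=\begin{bmatrix}\mu^{-1}D+J^TR_\rho J&-J^TR_\rho\\-R_\rho J&R_\rho\end{bmatrix}.
\end{equation}
Since $x^TCx=\mu^{-1}p^TDp+(Jp-y)^TR_\rho(Jp-y)$, the matrix $C$ is SPD.
Hence $\cA$ is nonsingular, and the regularized system has the same solution as \eqref{scheme}.
In the setting of \cite{HW}, $\cA$ is the matrix $\cA_3$ of that paper, up to a scaling of $p$.

The Schur complement and our approximation to it are
\begin{equation}\label{schur}
S=C+\cG,\qquad \hat S=C+\cM,
\end{equation}
where
\[
\cG=\diag(0,G),\qquad \cM=\diag\big(0,\,M-|\Omega|^{-1}M\V 1\V 1^TM\big).
\]
Thus $x^T\cM x=\|y-\bar y\|^2$.
Let $T=\hat S^{-1}S$, which is self-adjoint in the $\hat S$ inner product.

\begin{lem}\label{lem:schur}
We have $\cG\le d\cM$.
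For each $s<\sigma_j$, we have $\cG\ge s\cM$ on a subspace of codimension at most $j-1$.
Consequently, the eigenvalues $t_1\le t_2\le\cdots$ of $T$ satisfy $\sigma_j\le t_j\le d$.
\end{lem}

\begin{proof}
The first claim is the upper bound in \eqref{compare}.
For the second, choose $U\subset L_0^2$ of codimension at most $j-1$ on which $\cL\ge s$.
The vectors $x=(p,y)$ with $y-\bar y\in U$ form a subspace of codimension at most $j-1$.
On it, \eqref{compare} gives $x^T\cG x\ge(\cL y,y)\ge s\|y-\bar y\|^2$.
Since $s\le1\le d$, we have $S\ge s\hat S$ on this subspace and $S\le d\hat S$ everywhere.
Apply the Courant--Fischer theorem and let $s\uparrow\sigma_j$.
\end{proof}

The approximation used in \cite{HW} is $\hat S_{HW}=\diag(\mu^{-1}D+J^TR_\rho J,\,M)$.
No choice of $\rho$ gives it a uniform lower bound.

\begin{pro}\label{pro:fail}
Fix the mesh, $\mu$ and a constant $\alpha\ne0$.
As $c_0\to0$ and $\Delta t\,\kappa\to0$ in $L^\infty$, the smallest eigenvalue of $\hat S_{HW}^{-1}S$ tends to zero, uniformly in $\lambda$ and $\rho$.
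\end{pro}

\begin{proof}
Take $p=\{\mu/\alpha,0\}$ and $y=\V 1$.
Then $Jp=y$ and $Gy=0$.
Hence $x^TSx=\mu^{-1}p^TDp\to0$, while $x^T\hat S_{HW}x\ge|\Omega|$.
\end{proof}

\section{Convergence of MINRES and GMRES}\label{sec:conv}

In this section we bound the residuals of the two methods and describe the cost of one step.

\subsection{Convergence analysis}

MINRES is applied to $\cP_d^{-1}\cA$ and unrestarted GMRES to $\cP_t^{-1}\cA$, where
\begin{equation}\label{prec}
\cP_d=\begin{bmatrix}A_1&0\\0&\hat S\end{bmatrix},\qquad
\cP_t=\begin{bmatrix}A_1&0\\-\cB&-\hat S\end{bmatrix}.
\end{equation}
In both cases $\V r_k$ is the preconditioned residual, and it is minimized in the norm $\|\V r\|=(\V r^T\cP_d\V r)^{1/2}$.
This norm does not depend on the choice of bases, and it makes $\cP_d^{-1}\cA$ and $T$ self-adjoint.
For Euclidean GMRES, the bound below holds with an extra factor $\operatorname{cond}(\cP_d)^{1/2}$.

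For a compact set $X\subset\mathbb R\setminus\{0\}$, define
\[
\cE_k(X)=\min_{\deg\pi\le k,\ \pi(0)=1}\ \max_{z\in X}|\pi(z)|.
\]
This sequence is submultiplicative, so
\begin{equation}\label{fekete}
\gamma(X):=\lim_{k\to\infty}\cE_k(X)^{1/k}=\inf_{k\ge1}\cE_k(X)^{1/k}.
\end{equation}
Chebyshev polynomials give $\gamma([s,d])=\theta_G(s)$ and $\cE_k([s,d])\le2\theta_G(s)^k$.
Next, put
\[
b(s)=\frac{\sqrt{1+4s}-1}{2},\qquad a=b(d)\ge1,\qquad X(s)=[-a,-b(s)]\cup[1,1+a],
\]
so that $b(s)(b(s)+1)=s$.
For $0<s\le1$, define $\theta_M(s)=\gamma(X(s))$.
Equivalently, $-\log\theta_M(s)$ is the value at $0$ of the Green function of $\mathbb C\setminus X(s)$ with pole at infinity \cite{DTT}.

\begin{lem}\label{lem:diag}
The eigenvalues of $\cP_d^{-1}\cA$ lie in $[-a,0)\cup[1,1+a]$.
For every $j\ge1$, at most $j-1$ of them lie in $(-b(\sigma_j),0)$.
\end{lem}

\begin{proof}
For $\nu\ne1$, the matrix $\cA-\nu\cP_d$ is congruent to $\diag((1-\nu)A_1,-F(\nu))$, where
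\begin{equation}\label{Fnu}
F(\nu)=C+\nu\hat S+\frac{\cG}{1-\nu}=(1+\nu)C+\frac{\cG-\nu(\nu-1)\cM}{1-\nu}.
\end{equation}
For $0\le\nu<1$, the first expression is SPD.
For $\nu>1+a$ or $\nu<-a$, we have $\nu(\nu-1)>d$, and hence $\cG-\nu(\nu-1)\cM\le0$.
The second expression is then positive definite if $\nu>1+a$, and negative definite if $\nu<-a\le-1$.
This proves the first claim.

For $\nu\le0$, Sylvester's law of inertia shows that the number of eigenvalues of $\cP_d^{-1}\cA$ not exceeding $\nu$ equals the number of nonnegative eigenvalues of $F(\nu)$.
Since $F(0)$ is SPD, the number of eigenvalues in $(\nu,0)$ equals the number of negative eigenvalues of $F(\nu)$.
Take $\nu=-b(s)$ with $0<s<\sigma_j$.
Then $1+\nu>0$ and $\nu(\nu-1)=s$.
By Lemma~\ref{lem:schur}, $F(\nu)\ge0$ on a subspace of codimension at most $j-1$, so it has at most $j-1$ negative eigenvalues.
Let $s\uparrow\sigma_j$.
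\end{proof}

\begin{thm}\label{thm:minres}
For every conforming simplicial mesh, every $\ell\ge0$, all admissible coefficients, $\Delta t>0$ and $\rho\ge0$, the residuals of MINRES satisfy
\begin{equation}\label{minres}
\frac{\|\V r_k\|}{\|\V r_0\|}\le\Big(\prod_{j=1}^m\frac{2+a}{b(\sigma_j)}\Big)\,\cE_{k-m}\big(X(\sigma_{m+1})\big),\qquad k\ge m\ge0 .
\end{equation}
Moreover, for $0<s\le1$,
\begin{equation}\label{minres2}
\cE_{2k}(X(s))\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^k,\qquad \chi=\frac{(1+a)(a+b(s))}{b(s)} .
\end{equation}
\end{thm}

\begin{proof}
By self-adjointness, $\|\V r_k\|/\|\V r_0\|\le\cE_k(\spec\cP_d^{-1}\cA)$.
By Lemma~\ref{lem:diag}, at most $m$ eigenvalues $\nu_j$ lie outside $X(\sigma_{m+1})$.
Ordered by modulus, they satisfy $|\nu_j|\ge b(\sigma_j)$.
Multiply the optimal polynomial of degree $k-m$ for $X(\sigma_{m+1})$ by the factors $1-z/\nu_j$.
On this set,
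\[
|1-z/\nu_j|\le1+\frac{1+a}{b(\sigma_j)}\le\frac{2+a}{b(\sigma_j)},
\]
which gives \eqref{minres}.
With $b=b(s)$, the quadratic $z(z-1+b)$ vanishes at $0$ and maps $X(s)$ into $[b,(1+a)(a+b)]$.
Composing it with the Chebyshev polynomial of that interval gives \eqref{minres2}.
\end{proof}

\begin{thm}\label{thm:gmres}
Under the assumptions of Theorem~\ref{thm:minres}, the residuals of GMRES satisfy
\begin{equation}\label{gmres}
\frac{\|\V r_k\|}{\|\V r_0\|}\le2d\,\Big(\prod_{j=1}^m\frac{d}{\sigma_j}\Big)\,\theta_G(\sigma_{m+1})^{k-m-1},\qquad k>m\ge0 .
\end{equation}
\end{thm}

\begin{proof}
For any polynomial $\pi$, direct multiplication gives
\begin{equation}\label{K}
\mathcal K:=\cP_t^{-1}\cA=\begin{bmatrix}I&-A_1^{-1}\cB^T\\0&T\end{bmatrix},\qquad
(I-\mathcal K)\pi(\mathcal K)=\begin{bmatrix}0&A_1^{-1}\cB^T\pi(T)\\0&(I-T)\pi(T)\end{bmatrix}.
\end{equation}
By Lemma~\ref{lem:schur}, $\|A_1^{-1}\cB^Tx\|_{A_1}^2=x^T\cG x\le d\|x\|_{\hat S}^2$ and $\|I-T\|_{\hat S}\le d-1$.
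Since $d+(d-1)^2\le d^2$, we obtain $\|\V r_k\|\le d\,\cE_{k-1}(\spec T)\|\V r_0\|$.
At most $m$ eigenvalues $t_j$ of $T$ lie below $\sigma_{m+1}$.
For each of them, $|1-z/t_j|\le d/\sigma_j$ on $[\sigma_{m+1},d]$.
Multiply these factors by the Chebyshev polynomial of degree $k-m-1$ for that interval to get \eqref{gmres}.
\end{proof}

\begin{rem}[Long channels]
Let $\Omega=(0,L)\times(0,1)$ with $L$ an integer, so that $\beta\asymp1/L$ \cite{CO}.
The choice $m=0$ in \eqref{gmres} guarantees a reduction by $tol\le1/2$ in $\mathcal O(L\log(1/tol))$ steps.
Now cut $\Omega$ into $j\le L$ rectangles of length $L/j$.
Test $\cL$ with velocities that vanish on the cuts and pressures of mean zero on each piece.
This gives $\sigma_j\ge c(j/L)^2$ with an absolute constant $c>0$.
For $m=L-1$, the product in \eqref{gmres} is then $e^{\mathcal O(L)}$ and $\sigma_{m+1}\ge c$.
Thus $\mathcal O(L+\log(1/tol))$ steps suffice on every mesh.
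\end{rem}

\begin{rem}[Variable shear modulus]\label{rem:mu}
Suppose $0<\mu_0\le\mu(\V x)\le\mu_1$ and $\operatorname{ess\,inf}(\lambda+\mu_0)>0$.
On $H_0^1(\Omega)^d$, the elastic form equals
\[
\mu_0(\nabla\V u,\nabla\V v)+2((\mu-\mu_0)\varepsilon(\V u),\varepsilon(\V v))+((\lambda+\mu_0)\nabla\cdot\V u,\nabla\cdot\V v).
\]
Discretize the middle term with the symmetric part of $\nabla_w$.
This gives \eqref{system} with $\mu_0$ in place of $\mu$, and with a matrix $A$ in place of $A_1$, where $A_1\le A\le c_\mu A_1$ and $c_\mu=2\mu_1/\mu_0-1$.
Hence \eqref{compare} holds with $\cL/c_\mu$ on the left and without the middle equality.
Theorems~\ref{thm:minres} and \ref{thm:gmres} follow with $\sigma_j/c_\mu$ in place of $\sigma_j$.
No sharpness is claimed in this case.
\end{rem}

\subsection{Implementation}

The matrix $\hat S$ differs by a matrix of rank at most two from
\[
\begin{bmatrix}\mu^{-1}D+J^TRJ&-J^TR\\-RJ&R+M\end{bmatrix}.
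\]
Here $y$ can be eliminated element by element.
This leaves $\mu^{-1}D+J^T(R^{-1}+M^{-1})^{-1}J$, which has the sparsity of $D$.
For constant coefficients, it is $\mu^{-1}D$ with $c_0$ replaced by $c_0+\alpha^2/(\lambda+2\mu)$.
The low-rank part is handled by the Woodbury formula, using two solves carried out in advance.
As in \cite{HW}, each application of a preconditioner therefore takes one solve with $A_1$ and one scalar diffusion solve.

\section{Sharpness of the convergence factors}\label{sec:sharp}

In this section we show that the limit $m\to\infty$ in \eqref{minres} and \eqref{gmres} gives the exact worst-case factors.
We use the following standard fact repeatedly.
If $H$ is Hermitian, $P$ is positive definite and $x\ne0$, then for real $z$,
\begin{equation}\label{quasi}
\dist(z,\spec P^{-1}H)\le\|(H-zP)x\|_{P^{-1}}/\|x\|_P .
\end{equation}
A sequence of matrices is said to \emph{fill} a set $X$ if the distance from each $z\in X$ to their spectra tends to zero.
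It suffices to check this on a dense subset of $X$.

\begin{lem}\label{lem:fill}
Let $X\subset\mathbb R\setminus\{0\}$ be compact and infinite, and fix $k$.
Suppose that the matrices $\cP_d^{-1}\cA$ of a sequence of problems fill $X$.
Then MINRES satisfies
\[
\liminf\ \max_{\V r_0\ne0}\frac{\|\V r_k\|}{\|\V r_0\|}\ge\cE_k(X)\ge\gamma(X)^k .
\]
The same holds for GMRES if the matrices $T$ fill $X$.
\end{lem}

\begin{proof}
For a self-adjoint matrix $H$, the worst-case reduction in $k$ minimal residual steps equals $\cE_k(\spec H)$ \cite{GG}.
This applies directly to MINRES.
For GMRES, take $\V r_0=(\V 0,x)$.
By \eqref{K}, the second block of $\pi(\mathcal K)\V r_0$ is $\pi(T)x$, so the worst case is at least $\cE_k(\spec T)$.

Pass to a subsequence along which $\cE_k$ of the spectra tends to its lower limit $e$.
The optimal polynomials are bounded by $1$ at points that converge to $k+1$ distinct points of $X$.
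A further subsequence therefore converges to a polynomial $\pi$ with $\pi(0)=1$.
Since the spectra fill $X$, we have $|\pi|\le e$ on $X$.
Thus $e\ge\cE_k(X)$, and \eqref{fekete} gives the last inequality.
\end{proof}

\subsection{Variable coefficients in any dimension}

\begin{lem}\label{lem:modes}
Let $\ell=0$, $n\ge1$ and $\delta>0$.
There are a mesh and functions $q_1,\dots,q_{2n}\in\cP_0$ of unit $L^2$ norm, supported on disjoint sets of elements, such that
\[
\|(\cL_h-\sigma_*)q_i\|\le\delta\quad(i\le n),\qquad \cL_hq_i=d\,q_i\quad(i>n).
\]
\end{lem}

\begin{proof}
We first find unit vectors $g_1,\dots,g_n\in L^2(\Omega)$ with disjoint compact supports in $\Omega$ and $\|(\cL-\sigma_*)g_i\|<\delta$.
If $\sigma_*=1$, take $g_i=\Delta\varphi_i$ with $\varphi_i\in C_c^\infty(\Omega)$, for which $\cL g_i=g_i$.
Otherwise, take a Weyl sequence $f_k\rightharpoonup0$ with $\|f_k\|=1$ and $(\cL-\sigma_*)f_k\to0$.
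Since $\Delta\V v_q=\nabla q$, the functions $f_k-\cL f_k$ are harmonic.
They tend to zero weakly, and hence in $L^2_{\rm loc}(\Omega)$.
As $\sigma_*<1$, the same is true of $f_k$.
Suppose $g_1,\dots,g_{i-1}$ are supported in an open set $\omega\Subset\Omega$.
Choose $k$ large, set $f_k$ to zero on $\omega$ and on a sufficiently thin boundary strip, and normalize.
This gives $g_i$.

We next construct a local eigenfunction for the eigenvalue $d$.
Split the cross-polytope into the simplices
\[
K_{\V s}=\operatorname{conv}\{\V 0,s_1\V e_1,\dots,s_d\V e_d\},\qquad \V s\in\{\pm1\}^d.
\]
On $K_{\V s}$, put $q=q_{\V s}:=\prod_is_i$ and $\V v=q_{\V s}(\V x-\V s/d)$, so that $\nabla\V v=q\V I$.
The field $\V v$ vanishes at the barycenter of the outer facet.
At the barycenter of the facet $x_i=0$ it equals $-q_{\V s}s_i\V e_i/d$, which does not change when $s_i$ changes sign.
For $\ell=0$, a field $\tau\in Z_h$ is piecewise constant with continuous normal components.
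In any mesh containing this patch, with $q$ extended by zero, it follows that
\[
(q\V I,\tau)=\sum_{\V s}(\V v,\tau\V n)_{\partial K_{\V s}}=0.
\]
By \eqref{dual}, $\cL_hq=dq$.
The argument also applies to an affine image $\Lambda$ of the patch, with $\V v$ replaced by $(\nabla\Lambda)\,\V v\circ\Lambda^{-1}$.

Put a small copy of this patch in the interior of the reference simplex.
Add the vertices of the simplex one at a time, joining each to the boundary facets visible from it.
This placing triangulation \cite[Section 4.3]{DRS} fills the simplex and does not subdivide its facets.
Map it affinely into every element of a shape-regular sequence of meshes with $h\to0$.
The refined meshes are conforming and shape regular.
By Lemma~\ref{lem:compare}(c), the normalized functions $Q_hg_i$ have the required properties once $h$ is small.
For $q_{n+1},\dots,q_{2n}$, take the local eigenfunctions in $n$ of the original elements that touch $\partial\Omega$.
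For small $h$, these elements do not meet the supports of the $Q_hg_i$.
\end{proof}

Let $\Phi_k^M$ and $\Phi_k^G$ be the suprema of $\|\V r_k\|/\|\V r_0\|$ for MINRES and GMRES.
They are taken over all conforming simplicial meshes of $\Omega$, all $\ell\ge0$, all admissible coefficients, $\Delta t>0$, $\rho\ge0$, and all $\V r_0\ne0$.

\begin{thm}\label{thm:exact}
For every bounded, connected Lipschitz polytope $\Omega\subset\mathbb R^d$ with $d\ge2$,
\[
\lim_{k\to\infty}(\Phi_k^M)^{1/k}=\theta_M(\sigma_*),\qquad
\lim_{k\to\infty}(\Phi_k^G)^{1/k}=\theta_G(\sigma_*).
\]
Moreover, $\Phi_k^M\ge\theta_M(\sigma_*)^k$ and $\Phi_k^G\ge\theta_G(\sigma_*)^k$ for every $k$.
\end{thm}

\begin{proof}
\emph{Upper bounds.}
By Theorems~\ref{thm:minres} and \ref{thm:gmres}, the two upper limits are at most $\theta_M(\sigma_{m+1})$ and $\theta_G(\sigma_{m+1})$ for every $m$.
We have $\sigma_{m+1}\to\sigma_*$, and $\theta_G$ is continuous.
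By \eqref{fekete}, $\theta_M(s)$ is an infimum of the continuous functions $(\max_{X(s)}|\pi|)^{1/k}$, and so it is upper semicontinuous.
Letting $m\to\infty$ gives both upper bounds.

\emph{Lower bound for GMRES.}
Fix a set $Y\subset(\sigma_*,1)\cup(1,d)$ of $n$ points.
To each $t\in Y$ assign
\[
s=\begin{cases}\sigma_*,&t<1,\\ d,&t>1,\end{cases}\qquad \epsilon_t=\frac{t-s}{1-t}>0,
\]
so that $s+\epsilon_t=t(1+\epsilon_t)$.
Assign to $t$ also its own function $q$ from Lemma~\ref{lem:modes}, with $\|(\cL_h-s)q\|\le\delta$.
Since $\cL_hq$ has mean zero, $\|\bar q\|\le\delta/s$.

Take $\mu=c_0=\Delta t=1$, $\kappa=\V I$ and $\alpha=\rho=0$.
Choose $\lambda$ elementwise constant, so that $\epsilon=\epsilon_t$ on the support of the function assigned to $t$, and $\epsilon=1$ elsewhere.
Then $C=\diag(D,M_\epsilon)$.
Hence $\hat S\ge\diag(D,\epsilon_{\min}M)$, where $\epsilon_{\min}>0$ depends only on $Y$.
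For $x=(0,q)$,
\[
(S-t\hat S)x=\big(0,\ M[(\cL_h-s)q+t\bar q]\big).
\]
By \eqref{quasi}, $T$ has an eigenvalue within $c_Y\delta$ of every $t\in Y$, with $c_Y$ independent of $\delta$.
Let $Y$ increase to a dense subset, and choose $\delta$ so that $c_Y\delta\to0$.
The resulting matrices $T$ fill $[\sigma_*,d]$, and Lemma~\ref{lem:fill} applies.

\emph{Lower bound for MINRES.}
Now let $Y$ be a finite subset of the interior of $X(\sigma_*)$ with $-1\notin Y$.
To each $\nu\in Y$ assign
\[
s=\begin{cases}\sigma_*,&|\nu|<1,\\ d,&|\nu|>1,\end{cases}\qquad
\epsilon_\nu=\frac{s-\nu(\nu-1)}{\nu^2-1}.
\]
If $|\nu|<1$, then $\nu<-b(\sigma_*)$ and $\nu(\nu-1)>\sigma_*$.
If $|\nu|>1$, then $\nu(\nu-1)<d$.
Thus $\epsilon_\nu>0$ in both cases.
Choose the functions $q$ and the coefficients as before, and put $x=(0,q)$ and $\V u=(1-\nu)^{-1}A_1^{-1}B^Tq$.
By \eqref{Fnu},
\[
(\cA-\nu\cP_d)\begin{bmatrix}\V u\\x\end{bmatrix}=\begin{bmatrix}\V 0\\-F(\nu)x\end{bmatrix},\qquad
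F(\nu)x=\Big(0,\ M\Big[\frac{(\cL_h-s)q}{1-\nu}-\nu\bar q\Big]\Big).
\]
As above, \eqref{quasi} yields a sequence of matrices $\cP_d^{-1}\cA$ that fills $X(\sigma_*)$.
Lemma~\ref{lem:fill} completes the proof.
\end{proof}

The choice $\alpha=0$ is only a convenience.
On a fixed mesh the eigenvalues depend continuously on $\alpha$.
Rescaling $p$ turns a small constant $\alpha>0$ into $\alpha=1$, with $c_0/\alpha^2$ and $\kappa/\alpha^2$ in place of $c_0$ and $\kappa$.

\subsection{Constant coefficients in two dimensions}

Let $\Omega$ be a simply connected polygon.
In suitable Cartesian coordinates, it contains a small triangle with vertices $(0,0)$, $(h_0,0)$, $(0,h_0)$ whose horizontal side lies on $\partial\Omega$.
Complete this triangle to a triangulation of $\Omega$, and let $\{\mathcal T_h\}$ be its uniform midpoint refinements.
This family is quasi-uniform.
Inside the triangle it is a square grid cut by the antidiagonals.

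\begin{lem}\label{lem:lattice}
For $\ell=0$, the operators $\cL_h$ on these meshes fill $[\sigma_*,2]$ as $h\to0$.
\end{lem}

\begin{proof}
By Proposition~\ref{pro:ccdl}, $[\sigma_*,\frac12]\subset\spec\cL$.
Applying Lemma~\ref{lem:compare}(c) to approximate eigenfunctions of $\cL$ shows that this interval is filled.
It remains to treat $(\frac12,1)\cup(1,2)$.

\emph{Step 1: a conforming eigenvalue problem.}
Since $\Omega$ is simply connected, $Z_h$ consists of the fields
\[
\tau(\phi)=\begin{bmatrix}\partial_2\phi^2&-\partial_1\phi^2\\-\partial_2\phi^1&\partial_1\phi^1\end{bmatrix},
\]
where $\phi=(\phi^1,\phi^2)$ is continuous and piecewise linear, with no boundary condition.
We have $\tr\tau(\phi)=\nabla\cdot\phi$ and $|\tau(\phi)|=|\nabla\phi|$.
Set
\[
\cN(\phi,\psi)=(\nabla\cdot\phi,\nabla\cdot\psi),\qquad \cD(\phi,\psi)=(\nabla\phi,\nabla\psi),
\]
extended sesquilinearly to complex fields.
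Let $\Gamma$ be the divergence on these fields modulo constants, with inner product $\cD$.
By \eqref{dual}, $2-\cL_h=\Gamma\Gamma^*$.
The eigenvalues of the pencil $(\cN,\cD)$ are those of $\Gamma^*\Gamma$.
So each nonzero eigenvalue $\nu$ of the pencil gives an eigenvalue $2-\nu$ of $\cL_h$.
We must show that the pencils fill $(0,1)\cup(1,\frac32)$.

\emph{Step 2: the half-plane.}
Both forms are invariant under dilation.
We may therefore work on the grid with nodes $(j,n)$, where $j\in\mathbb Z$ and $n\ge0$.
Let $\xi\in(0,\pi]$, $z=e^{i\xi}$ and $f\in\ell^2(\mathbb N_0;\mathbb C^2)$, and write $\delta f_n=f_{n+1}-f_n$.
For the field with nodal values $z^jf_n$, one column of squares contributes
\begin{align*}
\cD_\xi(f)&=\sum_{n\ge0}\Big(\tfrac12|z-1|^2\big(|f_n|^2+|f_{n+1}|^2\big)+|\delta f_n|^2\Big),\\
\cN_\xi(f)&=\tfrac12\sum_{n\ge0}\Big(|(z-1)f_n^1+\delta f_n^2|^2+|(z-1)f_{n+1}^1+z\,\delta f_n^2|^2\Big).
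\end{align*}
Superscripts on $f$ denote components.
We regard these forms as bounded Hermitian operators on $\ell^2$.
They are norm continuous in $\xi$, and $\cD_\xi\ge\frac12|z-1|^2$.
Let $\Sigma_\xi$ be the spectrum of $\cD_\xi^{-1}\cN_\xi$.
We claim that the sets $\Sigma_\xi$ cover $(0,1)\cup(1,\frac32)$.

For $f_n=\bar z^{\,n}c$ with $c\in\mathbb C^2$, the summands of $\cN_\xi$ and $\cD_\xi$ are
\[
(1-\cos\xi)^2|c^1+c^2|^2+\sin^2\!\xi\,|c^1-c^2|^2\qquad\text{and}\qquad4(1-\cos\xi)|c|^2 .
\]
The vector $c=(1,1)$ is an eigenvector of this pair of forms, with eigenvalue $\sin^2(\xi/2)$.
Hence the corresponding sequence satisfies the eigenvalue equation for $n\ge1$.
Truncating it to longer and longer ranges of $n$ shows that $\sin^2(\xi/2)\in\Sigma_\xi$.
This covers $(0,1)$.

The function $\nu(\xi)=\max\Sigma_\xi=\sup_f\cN_\xi(f)/\cD_\xi(f)$ is continuous on $(0,\pi]$.
We have $\nu(\pi)\le1$, because
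\[
\cD_\pi(f)-\cN_\pi(f)=\sum_{n\ge0}\big(|f_n^2+f_{n+1}^2|^2+|\delta f_n^1-\delta f_n^2|^2\big)\ge0 .
\]
Next take $f_n=\Psi(n\xi)$ with $\Psi(r)=(-i(r+1),\,r-1)e^{-r}$.
As $\xi\to0$, Riemann sums give
\[
\frac{\cN_\xi(f)}{\xi}\to\int_0^\infty|i\Psi^1+(\Psi^2)'|^2\,dr=\frac92,\qquad
\frac{\cD_\xi(f)}{\xi}\to\int_0^\infty\big(|\Psi|^2+|\Psi'|^2\big)\,dr=3 .
\]
Thus $\liminf_{\xi\to0}\nu(\xi)\ge\frac32$.
By the intermediate value theorem, $\nu(\xi)$ takes every value in $(1,\frac32)$.
This proves the claim.

\emph{Step 3: localization.}
Let $\nu\in\Sigma_\xi$ and $\eta>0$.
Choose a finitely supported $f$ with $\|f\|_{\ell^2}=1$ and $\|(\cN_\xi-\nu\cD_\xi)f\|_{\ell^2}\le\eta$.
Let $\phi_0$ have nodal values $z^jf_n$ for $1\le j\le L$, and zero elsewhere.
Put $\phi=(\mathsf T-1)\phi_0$, where $\mathsf T$ is the shift in $j$.

The half-plane stiffness matrix $H$ of $\cN-\nu\cD$ commutes with $\mathsf T$ and couples only neighboring nodes.
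In the columns $2\le j\le L-1$, the vector $H\phi_0$ equals $z^j(\cN_\xi-\nu\cD_\xi)f$.
It vanishes outside $0\le j\le L+1$.
Hence $\|H\phi_0\|_{\ell^2}^2\le L\eta^2+c_1$, with $c_1$ independent of $L$.

Each horizontal edge is the base of a triangle of area $\frac12$.
So for any field $\psi$, the squared differences along horizontal grid edges sum to at most $2\cD(\psi,\psi)$.
For small $h$, a translate of $\phi$, together with a surrounding layer of squares, fits in the structured part of $\mathcal T_h$ along $\partial\Omega$.
For every continuous piecewise linear $\psi$ on $\mathcal T_h$, we then have
\[
|(\cN-\nu\cD)(\phi,\psi)|=|(H\phi_0,(\mathsf T^{-1}-1)\psi)_{\ell^2}|\le\big(2(L\eta^2+c_1)\,\cD(\psi,\psi)\big)^{1/2}.
\]
Also,
\[
\cD(\phi,\phi)\ge\tfrac12\|(\mathsf T-1)^2\phi_0\|_{\ell^2}^2\ge\tfrac12(L-2)|z-1|^4 .
\]
By \eqref{quasi}, for all small $h$ the pencil has an eigenvalue within
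\[
\frac{2}{|z-1|^2}\Big(\frac{L\eta^2+c_1}{L-2}\Big)^{1/2}
\]
of $\nu$.
Letting $h\to0$, then $L\to\infty$, and then $\eta\to0$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:const}
Let $\Omega$ be a simply connected polygon with the quasi-uniform meshes above, and let $\ell=0$.
Consider any sequence of problems with constant admissible coefficients, arbitrary $\Delta t>0$ and $\rho\ge0$, in which $h\to0$ and $\lambda/\mu\to\infty$.
Then, for every $k$, GMRES satisfies
\begin{equation}\label{const}
\liminf\ \max_{\V r_0\ne0}\frac{\|\V r_k\|}{\|\V r_0\|}\ge\theta_G(\sigma_*)^k .
\end{equation}
Hence the worst-case asymptotic factor over constant coefficients on these meshes is exactly $\theta_G(\sigma_*)$.
The bound \eqref{const} also holds if $\hat S$ is replaced by $\hat S_{HW}$, both in \eqref{prec} and in the norm.
\end{thm}

\begin{proof}
Let $\cL_hq=tq$ with $t\in(0,2]$ and $\|q\|=1$.
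Then $\bar q=0$, and so $\V w^Tq=0$ and $R_\rho q=\epsilon Mq$.
For $x=(0,q)$, we have
\[
(S-t\hat S)x=(1-t)Cx,\qquad \|x\|_{\hat S}\ge1,\qquad \|Cx\|_{\hat S^{-1}}^2\le x^TCx=\epsilon,
\]
where the last inequality uses $\hat S\ge C$.
By \eqref{quasi}, $T$ has an eigenvalue within $\sqrt\epsilon$ of $t$.
Similarly,
\[
(S-t\hat S_{HW})x=Cx=(-J^TR_\rho q,\ \epsilon Mq),\qquad \|x\|_{\hat S_{HW}}=1 .
\]
The Cauchy--Schwarz inequality for $R_\rho$ gives $\|Cx\|^2_{\hat S_{HW}^{-1}}\le\epsilon+\epsilon^2$.

Since $\epsilon\to0$, Lemma~\ref{lem:lattice} shows that both $T$ and $\hat S_{HW}^{-1}S$ fill $[\sigma_*,2]$.
Lemma~\ref{lem:fill}, whose proof is valid for any SPD approximation of $S$, gives \eqref{const} in both cases.
The matching upper bound for $\hat S$ is contained in Theorem~\ref{thm:exact}.
\end{proof}

\begin{rem}
On a rectangle, or any polygon with sides parallel to the axes, $\sigma_*=\frac12-\frac1\pi$.
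Then $\theta_G(\sigma_*)=0.5368\ldots$, and \eqref{minres2} gives $\theta_M(\sigma_*)^2<0.587$.
For comparison, take the value $\rho=0.1\lambda_{\min}(M)$ used in \cite{HW} and drop the remainder terms there.
The factors in the bounds of \cite{HW} are then at least $0.70$ per GMRES step and $0.93$ per two MINRES steps.
On fine meshes, both tend to one as the rectangle is lengthened.
\end{rem}

\section{Conclusions}\label{sec:concl}

We have analyzed MINRES and GMRES for the regularized WG system of \cite{HW} with the approximate Schur complement \eqref{schur}.
The analysis assumes Dirichlet conditions, constant $\mu$ and exact block solves, and it uses the norm of the block diagonal preconditioner.
The residual bounds involve only $d$ and the Cosserat values of $\Omega$.
They hold for all simplicial meshes, all degrees and all admissible coefficients.
Over this class, the worst-case asymptotic factors are exactly $\theta_M(\sigma_*)$ and $\theta_G(\sigma_*)$.
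Cosserat eigenvalues below the essential spectrum, such as those caused by elongation, affect only the constant in front.

Some questions remain.
For constant coefficients, the exact factor has been found only for GMRES on simply connected polygons.
For variable $\mu$, the bounds of Remark~\ref{rem:mu} depend on the contrast, and the exact factors are not determined here.

\end{document}
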